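\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\vs}{v({\rm SDP})}
\newcommand{\ve}{v({\rm ECQP})}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{The Exact Order of the Semidefinite Approximation Bound for Concave
Nonhomogeneous Quadratic Minimization with Ellipsoid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the basic SDP relaxation for minimizing a concave quadratic
$x^TAx+2b^Tx$ over $m\ge2$ ellipsoids $\|F^kx+g^k\|\le1$ in $\R^n$, where
$n\ge2$ and $\|g^k\|\le\gamma<1$. We determine the worst-case ratio between the
optimal value and the SDP value up to absolute constants, simultaneously in $m$,
$n$ and $\gamma$. The bounds of Tseng and of Hsia, Wang and Xu decay like
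$(1-\gamma)^2$ as $\gamma\to1$. For concave objectives the true exponent depends
on the number of constraints: for each fixed $m\ge2$ the ratio has order
$(1-\gamma)^{2-1/(m-1)}$. A new rounding procedure achieves this order, and an
instance with $m$ discs in the plane shows that it cannot be improved.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the quadratic program with ellipsoid constraints
\begin{align}
\min_{x\in\R^n}&\quad f(x)=x^TAx+2b^Tx \label{ECQP}\tag{ECQP}\\
{\rm s.t.}&\quad \|F^kx+g^k\|^2\le1,\quad k=1,\ldots,m.\nonumber
\end{align}
Here $A$ is symmetric and each $F^k$ is a matrix with $n$ columns, of any rank.
The basic semidefinite relaxation of \eqref{ECQP} replaces $xx^T$ by
$\mu\mu^T+\Sigma$ and $x$ by $\mu$:
\begin{align}
\min&\quad f(\mu)+A\bullet\Sigma\nonumber\\
{\rm s.t.}&\quad \|F^k\mu+g^k\|^2+(F^k)^TF^k\bullet\Sigma\le1,\quad
k=1,\ldots,m,\label{SDP}\tag{SDP}\\
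&\quad \mu\in\R^n,\quad \Sigma\succeq0.\nonumber
\end{align}
Two standard assumptions are in force throughout.

\begin{ass}\label{as1}
There is a number $\gamma\in[0,1)$ with $\|g^k\|\le\gamma$ for $k=1,\ldots,m$.
\end{ass}
\begin{ass}\label{as2}
The optimal value of \eqref{SDP} is attained.
\end{ass}

Writing $v(\cdot)$ for optimal values, we have $\vs\le\ve\le0$. Tseng
\cite{Tseng} proved the following bound with $m$ in place of $\widetilde r$.
Hsia, Wang and Xu sharpened it by reducing the rank of the SDP solution.

\begin{thm}[\cite{HWX}]\label{hwx}
Under Assumptions \ref{as1} and \ref{as2}, one can compute in polynomial time a
feasible point $x$ with
\[
f(x)\le\frac{(1-\gamma)^2}{(\sqrt{\widetilde r}+\gamma)^2}\cdot\vs,\qquad
\widetilde r=\min\left\{\left\lceil\frac{\sqrt{8m+17}-3}{2}\right\rceil,\,
n+1\right\}.
\]
\end{thm}

They ask whether their bounds are tight. The dependence on $m$ alone is
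understood. For $\gamma=0$, Nemirovski, Roos and Terlaky \cite{NRT} showed that
the right order is $1/\ln m$. The journal version \cite{HWX2} of \cite{HWX} adds
a randomized bound for \eqref{ECQP} whose order in $m$ is sharp. Our subject is
the dependence on $\gamma$ and its interaction with $m$. This dependence can be
the dominant one. In the application of \cite{HWX} to the assignment polytope of
order $N$, the factor $(1-\gamma)^2$ accounts for $N^{-2}$ in a ratio of order
$N^{-3}$.

We treat concave objectives, $A\preceq0$. This case includes the search for a
farthest point in an intersection of ellipsoids. For $A\preceq0$ and $b=0$, Ye
\cite{Ye} obtained the ratio $(1-\gamma)^2$ divided by a logarithm, and the
logarithm was reduced in \cite{HWX}. As stressed there, $b=0$ is a serious
restriction, because moving the origin into the feasible region creates a linear
term. For $A=-I$ and ball constraints, Xia, Yang and Wang \cite{XYW} proved the
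ratio $(1-\gamma)^2/(\sqrt2+\gamma)^2$. Guarantees relative to the range of $f$
measure a different quantity; see \cite{ZX} for a recent one.

Let $\rho(m,n,\gamma)$ be the infimum of $\ve/\vs$ over all instances with $m$
constraints and $n$ variables that satisfy $A\preceq0$, Assumptions \ref{as1}
and \ref{as2}, and $\vs<0$. Thus $\rho$ is the best coefficient that a statement
like Theorem \ref{hwx} can have for concave objectives. Put
\[
\delta:=1-\gamma,\qquad T:=1+\ln\frac1\delta,\qquad
L:=\ln\left(e+\frac mT\right).
\]
Our main result is as follows.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for all $m\ge2$, $n\ge2$ and
$\gamma\in[0,1)$,
\[
c\,\varphi\le\rho(m,n,\gamma)\le C\varphi,\qquad\text{where}\qquad
\varphi:=\frac{(1-\gamma)^{\,2-\frac1{m-1}}}{\min\{n,L\}}.
\]
Moreover, let $A\preceq0$ and let Assumptions \ref{as1} and \ref{as2} hold. From
an optimal solution of \eqref{SDP} one can generate in polynomial time a feasible
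point $x$ that satisfies $f(x)\le c\,\varphi\cdot\vs$ with probability at least
$1/24$.
\end{thm}

For $m=1$ the relaxation is exact \cite{SZ}. For $m=2,3,4,5,\ldots$, Theorem
\ref{main} says that the exponent of $1-\gamma$ is
\[
1,\quad \frac32,\quad \frac53,\quad \frac74,\quad\ldots
\]
Hence, for concave objectives and fixed $m$, Theorem \ref{hwx} can be improved
by a factor of order $(1-\gamma)^{-1/(m-1)}$ and by no more. The ratio falls to
the order $(1-\gamma)^2$ only when $m$ reaches the order of
$\ln\frac1{1-\gamma}$, and up to that point no factor $\ln m$ is lost. For
$m\ge Te^n$ the order $(1-\gamma)^2/n$ of Theorem \ref{hwx} is tight. To our
knowledge, the dependence of the exponent on $m$ has not been observed before.

These statements concern the relaxation and make no claim of computational
hardness; for fixed $m$, see the algorithm of Bienstock \cite{Bi}. We have not
tried to optimize the constants.

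Section 2 describes the rounding, which minimizes $f$ over a plane, and analyzes
it for many constraints. Section 3 proves the bound with exponent $2-1/(m-1)$.
Section 4 constructs the matching instances and completes the proof of Theorem
\ref{main}. Section 5 concludes.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm,
$A\bullet B={\rm tr}(AB^T)$, and $A\succeq0$ if $A$ is positive semidefinite.
Running times count arithmetic operations on real numbers, starting from an
optimal solution of \eqref{SDP}.

\section{Approximation Bound for Many Constraints}

In Sections 2 and 3 we assume $A\preceq0$ and fix an optimal solution
$(\mu,\Sigma)$ of \eqref{SDP}. Define
\begin{gather*}
Q(x):=-x^TAx\ge0,\qquad W:=-A\bullet\Sigma\ge0,\qquad M:=2b^T\mu,\\
h_k(x):=1-\|F^kx+g^k\|^2,\qquad \sigma_k^2:=(F^k)^TF^k\bullet\Sigma,\\
\beta_k:=h_k(\mu)+\|F^k\mu\|^2.
\end{gather*}
Then $\vs=f(\mu)-W$, $h_k(0)\ge\delta$ and $h_k(\mu)\ge\sigma_k^2$. In
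particular $\mu$ is feasible for \eqref{ECQP}. It is optimal if $W=0$, so we
assume $W>0$. We have $\beta_k\ge\max\{\sigma_k^2,\|F^k\mu\|^2\}$. Also
$\beta_k>0$, since $F^k\mu=0$ implies $\beta_k=h_k(0)$.

Given a direction $\xi$ in the range of $\Sigma$, put $x(t,s):=t\mu+s\xi$. The
rounding returns a minimizer of
\begin{equation}\label{plane}
-p:=\min\{f(x(t,s)):\ h_k(x(t,s))\ge0,\ k=1,\ldots,m\}.
\end{equation}
The feasible set in \eqref{plane} is the sum of a compact set and a subspace.
Being concave and bounded below on it, $f$ is constant along that subspace, so
the minimum is attained. There are only two variables, and therefore
\eqref{plane} can be solved in polynomial time \cite{BPR}. As $0$ and $\mu$ are
candidates,
\begin{equation}\label{pW}
p\ge0,\qquad Q(\mu)\le p+M,\qquad -\vs\le p+W.
\end{equation}
It remains to choose $\xi$ and to bound $W$ in terms of $p$. Let
\[
\theta_k:=\max\{1,\|F^k\xi\|/\sigma_k\},\qquad \Theta:=\max_k\theta_k,\qquad
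u_k:=(g^k)^TF^k\xi .
\]
If $\sigma_k=0$, then $F^k$ vanishes on the range of $\Sigma$, and we read $0/0$
as $0$. Thus
\begin{equation}\label{uk}
|u_k|\le\|F^k\xi\|\le\theta_k\sqrt{\beta_k}.
\end{equation}

\begin{lem}\label{basic}
The following statements hold.
\begin{itemize}
\item[(a)] $M\le2p/\delta$.
\item[(b)] For $t\le1/2$ and all $s$,
\[
h_k(x(t,s))\ge\delta/2+\beta_k(t-2t^2-2\theta_k^2s^2)-2u_ks .
\]
\item[(c)] Let $0<t\le1/8$. Then $h_k(x(t,s))\ge0$ whenever
\[
4\theta_k|s|\le\min\left\{\sqrt t,\ (\delta+\beta_kt)/\sqrt{\beta_k}\right\}.
\]
In particular, $x(t,s)$ is feasible if $4\Theta|s|\le\sqrt{\delta t}$.
\item[(d)] If $x(t,s)$ and $x(t,-s)$ are feasible, then $s^2Q(\xi)\le p+Mt$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The point $-\delta\mu/2$ is feasible, because
\[
\left\|g^k-\tfrac\delta2F^k\mu\right\|
=\left\|(1+\tfrac\delta2)g^k-\tfrac\delta2(F^k\mu+g^k)\right\|
\le(1+\tfrac\delta2)\gamma+\tfrac\delta2\le1 .
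\]
Hence $-p\le f(-\delta\mu/2)\le-\delta M/2$.

(b) Since $-2(g^k)^TF^k\mu=\beta_k-h_k(0)$, we have
\[
h_k(x(t,s))=(1-t)h_k(0)+t\beta_k-2u_ks-\|tF^k\mu+sF^k\xi\|^2 .
\]
The first term is at least $\delta/2$. The squared norm is at most
$2\beta_k(t^2+\theta_k^2s^2)$.

(c) Here $2t^2\le t/4$ and $2\theta_k^2s^2\le t/8$. By (b) and \eqref{uk},
\[
h_k(x(t,s))\ge(\delta+\beta_kt)/2-2\theta_k\sqrt{\beta_k}\,|s|\ge0 .
\]
Both numbers in the minimum are at least $\sqrt{\delta t}$.

(d) The average of the two objective values is $Mt-t^2Q(\mu)-s^2Q(\xi)$, and it
is at least $-p$.
\end{proof}

Taking $t=1/8$ and $s=\sqrt{\delta t}/(4\Theta)$ in (c) and (d), we obtain
\begin{equation}\label{crude}
Q(\xi)\le16\,\Theta^2(8p+M)/\delta .
\end{equation}

The next theorem uses random sampling and a union bound, as in
\cite{NRT,Ye,HLNZ}. What is added is the choice of $t$. There are about $T$
useful scales for $t$, and each constraint is restrictive at only a few of them.
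This replaces $m$ by $m/T$ under the logarithm.

\begin{thm}\label{many}
Let $A\preceq0$ and let Assumptions \ref{as1} and \ref{as2} hold. One can generate
in polynomial time a feasible point $x$ such that, with probability at least
$1/24$,
\[
f(x)\le\frac{\delta^2}{10^4\min\{n,L\}}\cdot\vs .
\]
\end{thm}

\begin{proof}
Suppose first that $n\le L$. Write $\Sigma=\sum_{i=1}^nw_iw_i^T$ and take
$\xi=w_i$ with $Q(w_i)\ge W/n$. Then $\Theta=1$. By \eqref{crude} and Lemma
\ref{basic}(a) we get $W\le160np/\delta^2$, and \eqref{pW} gives the claim.

Now let $L<n$, and draw $\xi$ from the normal distribution $N(0,\Sigma)$. Each of
the variables $Q(\xi)/W$ and $\|F^k\xi\|^2/\sigma_k^2$ (for $\sigma_k>0$) is a
convex combination $Y$ of squares of standard normal variables. By convexity,
$\mathbb EY^2\le3$ and $\mathbb Ee^{Y/4}\le\sqrt2$. The Paley--Zygmund and Markov
inequalities give
\begin{equation}\label{gauss}
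\Pr\{Q(\xi)\ge W/2\}\ge\frac1{12},\qquad
\Pr\{\theta_k>u\}\le\sqrt2\,e^{-u^2/4}\quad(u\ge1).
\end{equation}
Put $J:=1+\lfloor\log_4(1/\delta)\rfloor$ and
$\lambda:=2\sqrt{\ln(e+144m/J)}\ge2$. For $j=0,\ldots,J-1$, let
\[
t_j:=\frac{4^{-j}}8\in\left[\frac\delta8,\frac18\right],\qquad
s_j:=\frac{\sqrt{\delta t_j}}{4\lambda},\qquad
y_{jk}:=\frac{\beta_kt_j}\delta .
\]
By Lemma \ref{basic}(c), both points $x(t_j,\pm s_j)$ satisfy constraint $k$
provided that
\[
\theta_k\le\lambda r_{jk},\qquad
r_{jk}:=\min\left\{\delta^{-1/2},\ y_{jk}^{1/2}+y_{jk}^{-1/2}\right\}\ge1 .
\]
For $r\ge1$ we have $e^{-\lambda^2(r^2-1)/4}\le e^{-(r^2-1)}\le r^{-2}$. Therefore
\[
\Pr\{\theta_k>\lambda r_{jk}\}
\le\sqrt2\,e^{-\lambda^2/4}\left(\delta+\min\{y_{jk},1/y_{jk}\}\right).
\]
For fixed $k$ the numbers $y_{jk}$ form a geometric progression of ratio $1/4$.
Hence $\sum_j\min\{y_{jk},1/y_{jk}\}\le8/3$. As $J\delta\le1$, it follows that
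\[
\sum_{j=0}^{J-1}\sum_{k=1}^m\Pr\{\theta_k>\lambda r_{jk}\}
\le6m\,e^{-\lambda^2/4}\le J/24 .
\]
So there is an index $j$, independent of $\xi$, for which both points
$x(t_j,\pm s_j)$ are feasible with probability at least $23/24$. By
\eqref{gauss}, with probability at least $1/24$ they are feasible and
$Q(\xi)\ge W/2$. In that event Lemma \ref{basic}(a) and (d) give
\[
W\le\frac{2(p+Mt_j)}{s_j^2}
=\frac{32\lambda^2}\delta\left(\frac p{t_j}+M\right)
\le\frac{320\lambda^2p}{\delta^2}.
\]
Finally $T\le3J$, so $\lambda^2\le4(\ln432+L)\le29L$. By \eqref{pW},
$-\vs\le10^4Lp/\delta^2$.
\end{proof}

\section{Improved Approximation Bound for Few Constraints}

We now prove the exponent $2-1/(m-1)$. In the plane of \eqref{plane} we draw an
arc of a parabola on which $f<-p$. Every point of this arc is infeasible, and the
points that violate a given constraint lie in an interval of a special form. The
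following lemma limits what $m$ such intervals can cover.

\begin{lem}\label{cover}
Let $S\ge1$, $Z>0$ and $1\le\theta_k\le\Theta$. Suppose that $[-Z,Z]$ is covered
by $I_1,\ldots,I_m$, where each $I_k$ is either empty or an open interval
$(l_k,r_k)$ with
\begin{equation}\label{int}
l_kr_k\ge-5,\qquad
|l_k+r_k|\le25\,\Theta\sqrt S+4\theta_k\sqrt{S\max\{l_kr_k,0\}} .
\end{equation}
Then $Z^2\le\Theta^2S^{m-1}\prod_{k=1}^m(66\,\theta_k^2)$.
\end{lem}

\begin{proof}
Put $w:=\Theta/\sqrt S$. Let $\nu$ be the measure on $\R$ with density $1/|z|$ for
$|z|\ge w$ and density $0$ for $|z|<w$. We claim that
\begin{equation}\label{nu}
\nu(I_k)\le\ln(66\,\theta_k^2S).
\end{equation}
This is clear if $I_k$ is empty. If $0\le l_k<r_k$, then \eqref{int} gives
\[
r_k\le25Sw+4\theta_k\sqrt{Sl_kr_k}\le25Sw+r_k/2+8\theta_k^2Sl_k .
\]
Hence $r_k\le66\,\theta_k^2S\max\{l_k,w\}$, which implies \eqref{nu}. The case
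$r_k\le0$ is symmetric.

If $l_k<0<r_k$, then the smaller of $|l_k|$ and $r_k$ is at most $\sqrt5$. By
\eqref{int} the larger is at most $28\,\Theta\sqrt S$. Consequently
\[
\max\{|l_k|,w\}\cdot\max\{r_k,w\}\le\max\{5,\ 28\,\Theta^2,\ w^2\}=28Sw^2 .
\]
Thus $\nu(I_k)\le\ln(28S)$, and \eqref{nu} holds in all cases.

On the other hand, $\nu([-Z,Z])\ge\ln(Z^2/w^2)=\ln(Z^2S/\Theta^2)$. Summing
\eqref{nu} over $k$ proves the lemma.
\end{proof}

\begin{prop}\label{key}
Let $m\ge2$, let $\xi$ lie in the range of $\Sigma$, and put
$G:=64\,\Theta^2\prod_{k=1}^m(66\,\theta_k^2)$. Then
\[
Q(\xi)\le p\cdot\max\left\{32\,\Theta^2G\,\delta^{-1},\
8\,G^{\frac1{m-1}}\,\delta^{-2+\frac1{m-1}}\right\}.
\]
\end{prop}

\begin{proof}
If $p=0$, then $Q(\xi)=0$ by \eqref{crude} and Lemma \ref{basic}(a). So let $p>0$,
and assume that $Q(\xi)>32\,\Theta^2Gp/\delta$. Then \eqref{crude} gives
$8p+M>2Gp$, and hence $M>Gp$. Define
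\[
\tau:=\frac pM,\qquad \Lambda:=\frac{Q(\xi)}{4p},\qquad
R:=\frac1{\delta\tau\Lambda},\qquad Z:=\frac1{8\sqrt\tau},\qquad
\kappa:=\frac{2b^T\xi}{p\sqrt\Lambda}.
\]
By Lemma \ref{basic}(a) and $G\ge512$,
\begin{equation}\label{par}
\frac\delta2\le\tau<\frac1G\le\frac1{64},\qquad
\Lambda\ge\frac{64^2\,\Theta^2}\delta,\qquad Z\ge1 .
\end{equation}

\emph{Step 1: the linear term.} By Lemma \ref{basic}(c), the two points
$x(\tau,\pm\sqrt{\delta\tau}/(4\Theta))$ are feasible. Concavity gives
$f(x)\le2b^Tx$. Applying this at the better of the two points, we get
$-p\le p-|2b^T\xi|\sqrt{\delta\tau}/(4\Theta)$. Together with \eqref{par}, this
yields
\begin{equation}\label{kappa}
|\kappa|\le8\,\Theta\sqrt R\le Z .
\end{equation}

\emph{Step 2: an infeasible arc.} For $|z|\le Z$, let $x_z:=x(t,s)$ with
\[
t=\tau(z^2-\kappa z-2),\qquad s=z/\sqrt\Lambda .
\]
From \eqref{par} and \eqref{kappa} we get $|t|\le4\tau Z^2=1/16$ and
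\begin{align}
2t^2/\tau&\le6\tau(z^4+\kappa^2z^2+4)\le12\tau Z^2z^2+24\tau\le z^2/4+1/2,
\label{e1}\\
2\theta_k^2s^2/\tau&\le4\Theta^2z^2/(\delta\Lambda)\le z^2/4 .\label{e2}
\end{align}
By construction, $2b^Tx_z=p(z^2-2)$. The form $Q$ is positive semidefinite, and
$Q(\mu)\le p+M\le2p/\tau$ by \eqref{pW}. Hence
\[
Q(x_z)\ge\tfrac12s^2Q(\xi)-t^2Q(\mu)\ge2pz^2-2pt^2/\tau .
\]
Now \eqref{e1} gives
\[
f(x_z)\le p\,(-z^2-2+2t^2/\tau)\le-\tfrac32p<-p .
\]
By the definition of $p$, the point $x_z$ is infeasible for every $z\in[-Z,Z]$.

\emph{Step 3: the covering.} Lemma \ref{basic}(b), \eqref{e1} and \eqref{e2} give
\[
h_k(x_z)\ge\frac\delta2+\frac{\beta_k\tau}2(z^2-2\kappa z-5)
-\frac{2u_kz}{\sqrt\Lambda}
=\frac{\beta_k\tau}2\left(z^2-H_kz+D_k-5\right),
\]
where
\[
D_k:=\frac\delta{\beta_k\tau}>0,\qquad
H_k:=2\kappa+\frac{4u_k}{\beta_k\tau\sqrt\Lambda}.
\]
By Step 2, the sets $I_k:=\{z\in\R: z^2-H_kz+D_k-5<0\}$ cover $[-Z,Z]$. A
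nonempty $I_k$ is an interval $(l_k,r_k)$ with $l_kr_k=D_k-5$ and $l_k+r_k=H_k$.
Since $RD_k=1/(\beta_k\tau^2\Lambda)$, inequalities \eqref{uk} and \eqref{kappa}
imply
\[
|H_k|\le16\,\Theta\sqrt R+4\theta_k\sqrt{RD_k}
\le25\,\Theta\sqrt R+4\theta_k\sqrt{R\max\{l_kr_k,0\}} .
\]
So Lemma \ref{cover} applies with $S=\max\{1,R\}$. It gives $1/\tau\le GS^{m-1}$.
As $1/\tau>G$, we must have $S>1$, and thus $R=S\ge(G\tau)^{-1/(m-1)}$. Using
$m\ge2$ and $\tau\ge\delta/2$, we conclude that
\[
Q(\xi)=\frac{4p}{\delta\tau R}
\le\frac{4p}\delta\,G^{\frac1{m-1}}\,\tau^{-1+\frac1{m-1}}
\le8p\,G^{\frac1{m-1}}\,\delta^{-2+\frac1{m-1}} .\qedhere
\]
\end{proof}

The quantity $G^{1/(m-1)}$ is controlled by the average of the $\theta_k^2$. A
suitable direction can therefore be read off from any rank-one decomposition of
$\Sigma$.

\begin{thm}\label{few}
Let $A\preceq0$ and let Assumptions \ref{as1} and \ref{as2} hold. If $m=2$ or
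$3\le m\le T/16$, one can compute in deterministic polynomial time a feasible
point $x$ with
\[
f(x)\le e^{-20}\,(1-\gamma)^{2-\frac1{m-1}}\cdot\vs .
\]
\end{thm}

\begin{proof}
Write $\Sigma=\sum_iw_iw_i^T$, and put
\[
\alpha_i:=\frac{Q(w_i)}W,\qquad
\alpha_i':=\frac1m\sum_{k=1}^m\frac{\|F^kw_i\|^2}{\sigma_k^2}.
\]
These numbers are nonnegative, with $\sum_i\alpha_i=1\ge\sum_i\alpha_i'$. So some
$i$ has $\alpha_i>0$ and $\alpha_i\ge\alpha_i'$. For $\xi:=w_i/\sqrt{\alpha_i}$ we
obtain
\[
Q(\xi)=W,\qquad \Theta^2\le m,\qquad \sum_k\theta_k^2\le2m .
\]
By the arithmetic--geometric mean inequality, $\prod_k\theta_k^2\le2^m$. Hence,
for $m\ge2$,
\[
G\le\Theta^2G\le64m^2\,132^m\le(8\cdot2.1\cdot132)^m\le e^{8m}.
\]
Proposition \ref{key} now gives
\[
W\le p\cdot\max\left\{32e^{8m}\delta^{-1},\
8e^{16}\delta^{-2+\frac1{m-1}}\right\}.
\]
If $3\le m\le T/16$, then
$e^{8m}\le\sqrt{e/\delta}\le\sqrt e\,\delta^{-1+1/(m-1)}$. In this case, and also
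for $m=2$, we get $W\le32e^{16}p\,\delta^{-2+1/(m-1)}$. Since
$33e^{16}\le e^{20}$, the theorem follows from \eqref{pW}.
\end{proof}

\section{Tightness of the Approximation Bounds}

The proof in Section 3 suggests the shape of a worst case. The constraints should
cut successive arcs off a parabola, at scales that form a geometric progression.

Take variables $x=(t,y)\in\R\times\R^d$. For $0<a\le1/\sqrt2$ and a unit vector
$u\in\R^d$, consider the constraints
\begin{align*}
E(a,u):&\quad(\gamma-a^2t+a\,u^Ty)^2+(at+a^2u^Ty)^2\le1,\\
E_0:&\quad(\gamma-t/2)^2+(y_1/2)^2\le1 .
\end{align*}
Each has the form $\|Fx+g\|^2\le1$ with $\|g\|=\gamma$. For $d=1$ each describes a
disc. The pair
\begin{equation}\label{hat}
\widehat\mu=(\tfrac12,0),\qquad \widehat\Sigma={\rm diag}(0,\tfrac14I_d)
\end{equation}
satisfies the relaxed form of all these constraints. Indeed, the left-hand side
in \eqref{SDP} is $(\gamma-\frac14)^2+\frac1{16}\le1$ for $E_0$, and for $E(a,u)$
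it is
\[
\gamma^2-\gamma a^2+\tfrac12(a^2+a^4)\le\gamma^2+a^2(\tfrac34-\gamma)\le1 .
\]
On the other hand, a point that satisfies $E(a,u)$ has
\begin{equation}\label{line}
u^Ty\le\delta/a+at .
\end{equation}
A point that satisfies $E_0$, or both of $E(1/\sqrt2,\pm u)$, has
$|\gamma-t/2|\le1$ and hence
\begin{equation}\label{trange}
-2\delta\le t\le4 .
\end{equation}

For a number $\omega>1$ and an integer $K\ge1$, define
\[
\mathcal J:=\{K-1,K-3,\ldots\}\cap[0,\infty),\qquad
a_j:=(2\omega^j)^{-1/2}\quad(j\in\mathcal J).
\]

\begin{lem}\label{chords}
Let $\omega^K\ge2/\delta$. If $t$ satisfies \eqref{trange} and
$0\le z\le\delta/a_j+a_jt$ for all $j\in\mathcal J$, then
$z^2\le4\omega\delta(t+4\delta)$.
\end{lem}

\begin{proof}
Put $t':=\max\{t,2\delta\}$. Then $t\le t'\le t+4\delta$ and
$t'/(2\delta)\in[1,\omega^K]$. The intervals $[\omega^{j-1},\omega^{j+1}]$ with
$j\in\mathcal J$ cover $[1,\omega^K]$. So for some $j\in\mathcal J$ the number
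$r:=a_j^2t'/\delta$ lies in $[1/\omega,\omega]$. For this $j$,
\[
z^2\le(\delta/a_j+a_jt')^2=\delta t'\,(r+2+1/r)\le4\omega\delta t' .\qedhere
\]
\end{proof}

\begin{thm}\label{discs}
Let $m\ge2$ and $0<1-\gamma\le2^{-9}$. There is an instance of \eqref{ECQP} with
$n=2$ and $A\preceq0$, whose constraints are $m$ discs with $\|g^k\|=\gamma$,
such that Assumption \ref{as2} holds, $\vs<0$, and
\[
\frac{\ve}{\vs}\le200\,(1-\gamma)^{2-\frac1{m-1}} .
\]
\end{thm}

\begin{proof}
A disc constraint makes the feasible set of \eqref{SDP} compact, so Assumption
\ref{as2} is automatic.

For $m=2$, minimize $-y^2$ subject to $t^2+(y\pm\gamma)^2\le1$. Feasible points
have $|y|\le\delta$. The pair $\mu=0$, $\Sigma={\rm diag}(0,1-\gamma^2)$ shows that
$\vs\le-\delta$. The ratio is thus at most $\delta$, and this holds for every
$\gamma\in[0,1)$.

For $m\ge3$, let $d=1$, $K=m-1$ and $\omega=(2/\delta)^{1/(m-1)}$. Then
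$|\mathcal J|=\lfloor m/2\rfloor$. Take the discs $E(a_j,\pm1)$ for
$j\in\mathcal J$, add $E_0$ if $m$ is odd, and let
\[
f(t,y)=4\omega\delta\,t-y^2 .
\]
There are exactly $m$ constraints. If $m$ is even, then $0\in\mathcal J$ and
$a_0=1/\sqrt2$. So feasible points satisfy \eqref{trange} for either parity of
$m$. By \eqref{line}, Lemma \ref{chords} applies with $z=|y|$ and gives
$\ve\ge-16\omega\delta^2$.

Since $\omega\delta\le\sqrt{2\delta}\le1/16$, the pair \eqref{hat} gives
$\vs\le2\omega\delta-1/4\le-1/8$. The ratio is therefore at most
$128\,\omega\delta^2\le128\sqrt2\,\delta^{2-1/(m-1)}$.
\end{proof}

When $m$ is much larger than $T$, the remaining constraints are spent on higher
dimension. At each scale we approximate a ball by exponentially many
constraints, which is the source of the logarithmic gap in the concentric case
\cite{NRT}.

\begin{thm}\label{nets}
Let $d\ge128$ and $\gamma\in[0,1)$. There is an instance of \eqref{ECQP} with
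$n=d+1$, $A\preceq0$ and at most $3^{d+1}T$ constraints, all with
$\|g^k\|=\gamma$, such that Assumption \ref{as2} holds, $\vs<0$, and
\[
\frac{\ve}{\vs}\le\frac{1024\,(1-\gamma)^2}d .
\]
\end{thm}

\begin{proof}
Let $U$ be a maximal set of unit vectors in $\R^d$ with mutual distances greater
than $1$. Comparing volumes gives $|U|\le3^d$. Maximality gives
$\max_{u\in U}u^Ty\ge\|y\|/2$ for all $y$.

Let $\omega=2$ and $K=\lceil\log_2(2/\delta)\rceil\le2T$. Take the constraints
$E_0$ and $E(a_j,u)$ for $j\in\mathcal J$ and $u\in U$. Their number is at most
$2T\cdot3^d+1\le3^{d+1}T$. Since $U$ spans $\R^d$, the matrix $\sum_k(F^k)^TF^k$
is positive definite, and the feasible set of \eqref{SDP} is compact. Let
\[
f(t,y)=32\delta\,t-\|y\|^2 .
\]
Lemma \ref{chords} with $z=\|y\|/2$ gives $\ve\ge-128\delta^2$. The pair
\eqref{hat} gives $\vs\le16\delta-d/4\le-d/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
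We begin with the rounding guarantee, which implies $\rho\ge c\varphi$. If
$m\le T/16$, it follows from Theorem \ref{few}, because $\min\{n,L\}\ge1$. If
$m>T/16$, then $\delta^{-1/(m-1)}\le e^{2T/m}\le e^{32}$, and it follows from
Theorem \ref{many}.

For the upper bound, note that $\rho(m,n,\gamma)$ is nonincreasing in $m$ and $n$.
Indeed, one can repeat constraints and add variables that occur nowhere. The
two-disc instance shows that $\rho\le1$ for every $\gamma$. Using this for
$\delta>2^{-9}$, and Theorem \ref{discs} otherwise, we get
\[
\rho(m,n,\gamma)\le2^{18}\,\delta^{2-\frac1{m-1}} .
\]
This suffices when $\min\{n,L\}<300$. Otherwise, put
\[
d:=\min\{n,\lfloor\log_3(m/T)\rfloor\}-1 .
\]
Then $d+1\le n$ and $3^{d+1}T\le m$. Since $\ln(m/T)\ge L-1$, we also have
$d\ge\frac12\min\{n,L\}\ge128$. Theorem \ref{nets} gives
$\rho\le2048\,\delta^2/\min\{n,L\}\le2048\,\varphi$.
\end{proof}

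The varying exponent arises from concavity and the linear term together, as the
next two remarks show.

\begin{rem}
If $A\preceq0$ and $b=0$, then $M=0$. With the direction $\xi$ from the proof of
Theorem \ref{few}, inequality \eqref{crude} gives $W\le128mp/\delta$. The two-disc
instance has $b=0$. So in the homogeneous concave case the exponent of $1-\gamma$
equals $1$ for every fixed $m\ge2$.
\end{rem}

\begin{rem}
Theorem \ref{few} fails for indefinite $A$. Let $w_i=x_i+\gamma$ for $i=1,2$, and
minimize $f=(1-w_1)(1-w_2)-\delta^2$ subject to $w_i^2\le1$. Then
$\ve=-\delta^2$. The relaxation may replace $w_i$, $w_i^2$ and $w_1w_2$ by
$\frac12$, $1$ and $-\frac12$, so $\vs\le-\frac12$. For indefinite objectives the
exponent $2$ in Theorem \ref{hwx} is thus needed already for $m=2$.
\end{rem}

\section{Conclusion}

For concave objectives and $m,n\ge2$, we have determined the worst-case ratio of
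the basic semidefinite relaxation of \eqref{ECQP} up to absolute constants. For
fixed $m$ it has order $(1-\gamma)^{2-1/(m-1)}$. Minimizing over a single plane
achieves this order, and $m$ discs in a plane show that no rounding can do better
relative to the SDP value. Our constants are far from the best possible. We do
not know whether $\rho(m,n,\gamma)/(1-\gamma)^{2-1/(m-1)}$ has a limit as
$\gamma\to1$, nor the exact value of $\rho(2,n,\gamma)$.

\end{document}
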